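# Least-Noise Coordinate-wise Clipping: A Sharp Approximation Threshold under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Private SGD can shift and rescale gradients before clipping them. AdaCliP picks the scales that add the least noise under a second-moment constraint, which stands in for the requirement that at most a fraction $\gamma$ of the gradients be clipped. Imposing that requirement directly can lower the noise by a factor of the order of the dimension. We determine how much of this gain is available in polynomial time.

Suppose an algorithm sees the gradients and must return one transform that clips at most a fraction $(1+\eta)\gamma$. As $\eta\to0$, we give a randomized algorithm whose noise is within a factor
$$\frac{2/e+o(1)}{\eta\ln(1/\eta)}$$
of the best coordinate-wise transform with clipping rate $\gamma$. Under the Small-Set Expansion Hypothesis, improving the constant $2/e$ is NP-hard, even if a full matrix transform may be returned. In contrast, a random choice between two efficiently computable transforms has expected rate at most $\gamma$ and expected noise within any fixed factor above 4 of the same benchmark.

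## 1 Introduction

Differentially private stochastic gradient descent (SGD) clips each gradient and adds Gaussian noise calibrated to the clipping region [2]. A large region requires much noise, and a small one distorts many gradients.

Pichapati, Suresh, Yu, Reddi and Kumar [1] proposed to fit the region to the gradients. Their method, AdaCliP, uses the axis-parallel ellipsoid that needs the least noise under a second-moment constraint. The constraint is there to limit the probability of clipping, through Markov's inequality, and their convergence proof uses it only in that way. The underlying problem is therefore to find the least noise for a given clipping rate. They close by asking whether a matrix transform would do better.

We ask how far their optimum can be improved when the clipping rate itself is the constraint. A simple example in dimension $d$ gains a factor $d-1$. Our main result locates the computational limit of this gain. For one transform that may exceed the rate by a factor $1+\eta$, the best polynomial-time ratio to the coordinate-wise optimum is $(2/e+o(1))/(\eta\ln(1/\eta))$ as $\eta\to0$. The upper bound is unconditional. The lower bound assumes the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under the same assumptions, no constant ratio is possible at the exact rate.

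The lower bound covers algorithms that see the raw gradients and return any center and any matrix, so it covers private algorithms too. Our upper bounds read the gradients, just as Theorem 1 of [1] reads their exact moments. Appendix B gives a private version of the simplest one.

Section 2 reviews the setting and earlier work, and Section 3 gives the example. Section 4 proves the lower bound, and Section 5 gives the matching algorithm. Section 6 treats pairs of transforms and matrix transforms.

**Notation.** We write $\|x\|$ for the Euclidean norm. For $B\succeq0$, let $\|x\|_B=\|B^{-1/2}x\|$ on the range of $B$, and let $\|x\|_B=\infty$ off it. Thus $\|x\|_B\le1$ exactly when $xx^\top\preceq B$. In sums such as $\sum_i x_i^2/b_i^2$, terms with $x_i=0$ are omitted.

## 2 Clipping for private SGD

### 2.1 Transformed clipping

A *transform* is a pair $(a,B)$ with $a\in\mathbb R^d$ and $B\succeq0$. It replaces a gradient $g$ by
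$$\tilde g=a+\frac{g-a}{\max(1,\|g-a\|_B)}+\mathcal N(0,\sigma^2B).$$
The privacy parameters determine $\sigma$, and the added noise has expected squared norm $\sigma^2\operatorname{tr}B$. We call $\operatorname{tr}B$ the *noise* of the transform. A transform is *coordinate-wise* if $B=\operatorname{diag}(b_1^2,\dots,b_d^2)$.

Let $s_i$ be the standard deviation of coordinate $i$. Theorem 1 of [1] considers coordinate-wise transforms with $\mathbb E\|g-a\|_B^2\le\gamma$. It shows that their least noise is $(\sum_i s_i)^2/\gamma$, attained with $a=\mathbb Eg$ and $b_i^2\propto s_i$.

### 2.2 Methods for choosing the transform

GeoClip [4] solves the same moment-constrained problem over all matrices. The same scaling is used for private mean estimation under concentration assumptions [5, 6]. Nikolov and Tang [7] and Xiao, Wan and Devadas [8] optimize the noise covariance for a given domain or sensitivity set, so they do not choose which points to exclude. Andrew et al. [3] target a clipping rate directly, but tune only one threshold. Joseph and Kulesza [9] privately select a clipping bound to reduce squared error. We know of no approximation or hardness result for the shape of least noise at a given rate.

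### 2.3 Ellipsoids with outliers

The closest complexity results concern volume. Building on Hardt and Moitra [10], Gao, Shan, Srinivas and Vijayaraghavan [11] study the smallest ellipsoid that covers a given fraction of the points. They give an algorithm whose ratio depends on the condition number. They also prove hardness, under the hypothesis below, for a small constant slack in coverage. An ellipsoid of tiny volume can have large trace, so these results do not settle our problem.

Let $H$ be a regular graph on a vertex set $U$. The *measure* of a vertex set is the fraction of vertices it contains. Write $H(X,Y)$ for the probability that a random directed edge goes from $X$ to $Y$.

**Small-Set Expansion Hypothesis** [12, 13]. *For every $\zeta>0$ there is $\nu>0$ such that it is NP-hard to distinguish the following cases.*

- *Yes: some set $S$ of measure $\nu$ has $H(S,U\setminus S)\le\zeta\nu$.*
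- *No: every set $S$ of measure $\nu$ has $H(S,S)\le\zeta\nu$.*

Several of our tools come from this area. Randomly permuted tuples of vertices are used in [12, 13]. Logarithmic gains from Gaussian rounding appear in [15], and Ghoshal and Lee [14] match such a gain up to constants for dense subhypergraphs of bounded arity. Our key lemma is an analogue of Borell's reverse hypercontractive inequality [16], and its tensorization step is the standard one (see [17]).

## 3 Motivation

Consider the regression problem $\min_\theta\frac1{2n}\sum_k\|\theta-x^k\|^2$ from [1], whose gradients are $\theta-x^k$. In [1], all data points lie on the first axis. We move a fraction $\gamma\le1/2$ of them. A fraction $1-\gamma$ is split evenly between $\pm e_1$, and the rest is split evenly among $\pm e_2,\dots,\pm e_d$. Then
$$s_1=\sqrt{1-\gamma},\qquad s_i=\sqrt{\gamma/(d-1)}\quad(i\ge2).$$

The rule of [1] has noise $(\sum_i s_i)^2/\gamma\ge d-1$. The covariance is diagonal, so the matrix rule of [4] gives the same value. Yet centering at the mean and taking $b=e_1$ clips only a fraction $\gamma$ and has noise 1.

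Tuning a threshold does not close the gap. Suppose $b_i^2\propto s_i$, the center is the mean, and at least one gradient is unclipped. Then $b_1\ge1$, so the noise is at least $\sum_i s_i/s_1\ge\sqrt{\gamma(d-1)}$. The gain comes from deciding which gradients to give up.

## 4 Theoretical analysis

### 4.1 General framework

The input is a list $g_1,\dots,g_n\in\mathbb Q^d$ and a number $\gamma\in(0,1)$. Any list arises as the gradients of the regression problem at $\theta=0$. The *rate* of $(a,B)$ is the fraction of indices $k$ with $\|g_k-a\|_B>1$.

Let $\mathrm{OPT}(\gamma)$ be the least noise of a coordinate-wise transform with rate at most $\gamma$. Let $\mathrm{OPT}^{\rm mat}(\gamma)\le\mathrm{OPT}(\gamma)$ be the same minimum over all transforms. A subscript $a$ means that the center is fixed at $a$.

The center is easy to find by a sampling argument familiar from enclosing balls [18].

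**Lemma 1.** *For every integer $r\ge1$, some average $a$ of $r$ gradients, with repetition allowed, satisfies $\mathrm{OPT}_a(\gamma)\le(1+r^{-1/2})^2\,\mathrm{OPT}(\gamma)$. The same holds for $\mathrm{OPT}^{\rm mat}$.*

*Proof.* Take an optimal $(a^*,B)$. Project $a^*$, in the norm $\|\cdot\|_B$, onto the convex hull of the unclipped gradients. No distance to these gradients increases, so we may assume that $a^*$ is the mean of a distribution on them. The average $a$ of $r$ independent draws has $\mathbb E\|a-a^*\|_B^2\le1/r$. For some outcome, every unclipped gradient is therefore within distance $1+r^{-1/2}$ of $a$. ∎

For a given center, let $R$ be the least radius such that at most $\gamma n$ gradients have $\|g_k-a\|>R$. In both classes, the optimum for this center lies in $[R^2,dR^2]$. If $R=0$, then $B=0$ is optimal. Otherwise we can search a geometric grid of noise budgets $V$.

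Each algorithm below rounds a convex program that is feasible whenever $V$ is at least the optimum for the center $a$. We try all centers from Lemma 1 and keep the smallest feasible budget. For any fixed $\alpha>0$, this takes polynomial time and gives a budget within a factor $1+\alpha$ of the optimum. If the center is prescribed, for instance as the mean, the guarantees hold against the optimum for that center. As is customary, we treat convex programs as solved exactly.

### 4.2 Lower bound

**Theorem 1.** *Assume the Small-Set Expansion Hypothesis. For every $0<c<2/e$ there is $\eta_0>0$ such that the following holds for all rational $0<\eta\le\eta_0$ and $0<\gamma\le1-2\eta$. Given gradients and a number $V>0$, it is NP-hard to distinguish these cases.*

- *Yes: some coordinate-wise transform centered at the mean has rate at most $\gamma$ and noise at most $V$.*
- *No: every transform with rate at most $(1+\eta)\gamma$, whatever its center and matrix, has noise greater than $\dfrac{c\,V}{\eta\ln(1/\eta)}$.*

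An approximation algorithm with this ratio would separate the two cases by the noise of its output. Letting $\eta\to0$ shows that, under the hypothesis, every constant ratio is NP-hard at the exact rate $\gamma$, for each fixed rational $\gamma\in(0,1)$.

The reduction uses the following distributions. Let $H$ be a regular graph on $U$, with $N=|U|$ and with $\nu N\ge2$ an integer. Given an integer $K\ge2$ and $p\in(0,1)$, put
$$\ell=\lceil p/\nu\rceil,\qquad m=(K+1)\ell.$$
A *core* is a tuple $C\in U^\ell$. It defines a distribution $P_C$ on $U^m$ as follows: replace each entry of $C$ by an independent random neighbor, append $m-\ell$ independent uniform vertices, and permute the result uniformly. Note that $P_C(A)\le1/N$ for every tuple $A$.

**Lemma 2.** *Fix $K\ge2$ and $p,\alpha\in(0,1)$. If $H$ is a No instance, then for every $\beta:U^m\to[\alpha,1/\alpha]$ and $0<y\le2$,*
$$\Pr_C\Big[\mathop{\mathbb E}_{A\sim P_C}\frac1{\beta(A)}\le y\Big]\le(y\,\mathbb E\beta)^{2K-2}+O(\sqrt\zeta).$$
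*Here $C$ is uniform, $\mathbb E\beta$ is the uniform average, and the implied constant depends only on $K,p,\alpha$.*

The proof is in Appendix A.

*Proof of Theorem 1.* We first choose a rational $\alpha\in(0,1/10)$ small in terms of $c$, and take $\eta$ small in terms of $c$ and $\alpha$. We then choose $\zeta$ small in terms of $\alpha$ and $\eta$. The hypothesis supplies $\nu$.

We may assume that $N$ exceeds any given constant and that $\nu N$ is an integer. We may also assume $\nu\le2\zeta$. Indeed, a random set $S$ of measure $\nu$ has $\mathbb EH(S,S)\ge\nu^2/2$, so otherwise there would be no large No instances. Set
$$p=(1+2\alpha)\eta,\qquad K=1+\Big\lceil\tfrac12\ln\tfrac2{\alpha\eta}\Big\rceil,\qquad d=N^m,\qquad V=(1+\alpha)^3(K+1)\,p\,d.$$

**The gradients.** Index the coordinates by tuples $A\in U^m$. Choose rationals $r_C(A)\ge0$ with
$$P_C(A)\le r_C(A)^2\le(1+\alpha)P_C(A).$$
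Take a list of $\mathrm{poly}(d)$ vectors $\chi\in\{\pm1\}^d$ such that a random member has unbiased, 4-wise independent coordinates [19]. For every core $C$ and every $\chi$ in the list, create the gradient
$$g_{C,\chi}=\big(\chi_A\,r_C(A)\big)_{A\in U^m}.$$
Repeat these gradients equally often and add zero gradients, so that the nonzero ones form exactly a fraction
$$\omega=\frac{\gamma}{1-(1+\alpha)\eta}\le1.$$
The mean gradient is zero. Since $m$ is a constant, the construction takes polynomial time.

**Yes case.** Let $S$ be the set of measure $\nu$ with few outgoing edges. Let $S'$ consist of its vertices that send at most a fraction $\sqrt\zeta$ of their edges out of $S$. By Markov's inequality, $S'$ has measure at least $(1-\sqrt\zeta)\nu$.

Put $b_A^2=(1+\alpha)^2$ if $A$ has an entry in $S$, and $b_A^2=\zeta^{1/4}$ otherwise. The first kind of tuple has frequency at most $m\nu\le(K+1)(p+2\zeta)$. So for small $\zeta$ the noise is at most $V$.

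If $C$ has an entry in $S'$, then $A\sim P_C$ misses $S$ with probability at most $\sqrt\zeta$. Hence
$$\|g_{C,\chi}\|_B^2\le(1+\alpha)\big((1+\alpha)^{-2}+\zeta^{1/4}\big)\le1.$$
Such cores have frequency at least $1-e^{-(1-\sqrt\zeta)p}\ge(1+\alpha)\eta$. The rate is therefore at most $\omega(1-(1+\alpha)\eta)=\gamma$.

**No case.** Let $c_\alpha=\frac1{e(1+3\alpha)}-\alpha$, and consider any transform with $\operatorname{tr}B\le c_\alpha d$. Define
$$Q=(B+\alpha I)^{-1},\qquad \beta(A)=\min(B_{AA}+\alpha,\,1/\alpha).$$
Every unclipped gradient $g$ satisfies $(g-a)^\top Q(g-a)\le1$. By Cauchy–Schwarz, $Q_{AA}\ge1/(B_{AA}+\alpha)$, so $1/\beta(A)\le Q_{AA}+\alpha$. Also $(1+3\alpha)\mathbb E\beta\le1/e$.

Apply Lemma 2 with $y=1+3\alpha$. Since $e^{-(2K-2)}\le\alpha\eta/2$, all but a fraction $\alpha\eta/2+O(\sqrt\zeta)$ of the cores satisfy
$$\sum_AP_C(A)\,Q_{AA}>1+2\alpha.\tag{1}$$

Fix such a core, and let $g=g_{C,\chi}$ with $\chi$ random. By (1), $\mathbb E\,g^\top Qg>1+2\alpha$. We have $r_C(A)^2\le2/N$, $\sum_Ar_C(A)^2\le2$ and $Q\preceq I/\alpha$. So 4-wise independence gives
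$$\operatorname{Var}(g^\top Qg)=2\sum_{A\ne A'}r_C(A)^2r_C(A')^2Q_{AA'}^2\le\frac8{\alpha^2N},\qquad \mathbb E(a^\top Qg)^2\le\frac2{\alpha N}\,a^\top Qa.$$
Put $z=\sqrt{a^\top Qa}$. Except with probability $10/(\alpha^4N)$, we have both $g^\top Qg>1+\alpha$ and $|a^\top Qg|\le\sqrt\alpha\,z$. In that event,
$$(g-a)^\top Q(g-a)>1+\alpha-2\sqrt\alpha\,z+z^2\ge1,$$
so $g$ is clipped.

For small $\zeta$ and large $N$, at most a fraction $\alpha\eta$ of the nonzero gradients is thus unclipped. The rate is at least
$$\omega(1-\alpha\eta)=\gamma\Big(1+\frac{\eta}{1-(1+\alpha)\eta}\Big)>(1+\eta)\gamma.$$

**The ratio.** The two cases differ in noise by the factor
$$\frac{c_\alpha d}V=\frac{c_\alpha}{(1+\alpha)^3(1+2\alpha)(K+1)\eta}.$$
For fixed $\alpha$, we have $(K+1)/\ln(1/\eta)\to1/2$ as $\eta\to0$. Moreover, $c_\alpha\to1/e$ as $\alpha\to0$. So the factor exceeds $c/(\eta\ln(1/\eta))$. ∎

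## 5 Log-normal rounding

We now match the constant $2/e$. The algorithm relaxes each scale $b_i$ to a vector $v_i$, and the indicator that $g_k$ is unclipped to a vector $z_k$.

Fix a center $a$ and a budget $V$, and put $x_k=g_k-a$. Write $t_k=\|z_k\|^2$ and $y_{ki}=\langle z_k,v_i\rangle$. The constraints are
$$t_k\le1,\qquad \sum_kt_k\ge(1-\gamma)n,\qquad \sum_i\|v_i\|^2\le V,\tag{2}$$
$$y_{ki}\ge0,\qquad t_k\le\Big(\sum_i\frac{x_{ki}^2}{y_{ki}^2}\Big)^{-1/2},\tag{3}$$
$$\Big(\sum_iy_{ki}^2\Big)^{1/2}\le t_k\sqrt V.\tag{4}$$
They are convex in the Gram matrix of the vectors, because power means with negative exponent are concave. If $V\ge\mathrm{OPT}_a(\gamma)$, they hold in dimension one, with $v_i$ the optimal scales and $z_k$ the indicators.

If $v_i=0$, then $x_{ki}=0$ whenever $t_k>0$. We set $b_i=0$ for such coordinates and omit them below.

> **Algorithm 1.** Parameters: $\eta,\alpha>0$. Let $L=\ln(1/\eta)$ and $\Lambda=\dfrac{2(1+\alpha)}{e\,\eta L}$.
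>
> 1. Choose $a$ and $V$ as in Section 4.1, and solve (2)–(4).
> 2. Draw $\xi\sim\mathcal N(0,I)$ and set $W_i=\|v_i\|^2\exp\big(\langle\xi,v_i\rangle/\|v_i\|\big)$.
> 3. Set $b_i^2=\dfrac{\|v_i\|^2}{\eta L^2}+\Lambda V\dfrac{W_i}{\sum_jW_j}$.
> 4. Run steps 2 and 3 independently $\lceil10/\eta^2\rceil$ times, and return the transform with the lowest rate.

**Theorem 2.** *For every $c>2/e$ there are $\alpha,\eta_0>0$ such that, for each fixed $0<\eta\le\eta_0$, Algorithm 1 runs in polynomial time and has the following guarantee for every $\gamma\in(0,1)$. With probability at least $0.99$, it returns a coordinate-wise transform with rate at most $(1+\eta)\gamma$ and noise at most*
$$\frac c{\eta\ln(1/\eta)}\,\mathrm{OPT}(\gamma).$$

*Proof.* The noise is always at most $(\Lambda+1/(\eta L^2))V$, and $V\le(1+\alpha)\mathrm{OPT}(\gamma)$. This gives the noise bound for small $\alpha$ and $\eta$.

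Let $t_0=\eta-2\eta^2$. We claim that one draw leaves $g_k$ unclipped with probability at least $t_k$ whenever $t_k\ge t_0$.

First suppose $t_k\ge\eta L^2$. Since $y_{ki}^2\le t_k\|v_i\|^2$, constraint (3) gives $\sum_ix_{ki}^2/\|v_i\|^2\le1/t_k$. The first term of $b_i^2$ alone then ensures $\|x_k\|_B\le1$.

Now suppose $t_0\le t_k<\eta L^2$. Put
$$\tau=\sqrt{\frac{2L}{1+\alpha/2}},\qquad \rho_i=\frac{y_{ki}}{\sqrt{t_k}\,\|v_i\|}\in[0,1].$$
Let $\mathbb E'$ denote expectation when the mean of $\xi$ is shifted to $\tau z_k/\sqrt{t_k}$. Under this law, the exponent in $W_i$ has distribution $\mathcal N(\tau\rho_i,1)$. The inequality $e^{-u}\le4/(e^2u^2)$ for $u>0$, together with (3), gives
$$\mathbb E'\sum_i\frac{x_{ki}^2}{W_i}=e^{1/2}\sum_i\frac{x_{ki}^2\,e^{-\tau\rho_i}}{\|v_i\|^2}\le\frac{4e^{-3/2}\,t_k}{\tau^2}\sum_i\frac{x_{ki}^2}{y_{ki}^2}\le\frac{4e^{-3/2}}{\tau^2t_k}.$$
By (2), (4) and Cauchy–Schwarz, $\sum_i\|v_i\|^2\rho_i\le V\sqrt{t_k}$. Since $e^{\tau\rho}\le1+\rho e^\tau$ on $[0,1]$,
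$$\mathbb E'\sum_iW_i\le e^{1/2}V\big(1+e^\tau\sqrt{t_k}\big)=e^{1/2}V(1+o(1)).$$
Here $o(1)$ refers to $\eta\to0$ and is uniform in the input.

Step 3 gives $\|x_k\|_B^2\le(\sum_iW_i)(\sum_ix_{ki}^2/W_i)/(\Lambda V)$. Another use of Cauchy–Schwarz yields
$$\big(\mathbb E'\|x_k\|_B\big)^2\le\frac{4(1+o(1))}{e\,\Lambda\tau^2t_0}=\frac{1+\alpha/2}{1+\alpha}\,(1+o(1)).$$
By Markov's inequality, $g_k$ is unclipped under the shifted law with probability at least some $c'>0$ that depends only on $\alpha$.

Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, the same event has unshifted probability at least
$$\Phi\big(\Phi^{-1}(c')-\tau\big)=\eta^{1/(1+\alpha/2)+o(1)}\ge\eta L^2>t_k$$
for small $\eta$. This proves the claim.

Every $g_k$, including those with $t_k<t_0$, is therefore clipped with probability at most $(1-t_k)/(1-t_0)$. By (2), the expected rate is at most $\gamma/(1-t_0)\le(1+\eta-\eta^2)\gamma$. By Markov's inequality, one draw has rate at most $(1+\eta)\gamma$ with probability at least $\eta^2/2$. All draws fail with probability at most $e^{-5}<0.01$. ∎

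## 6 Comparison with other classes of transforms

### 6.1 Two transforms

Theorem 1 concerns a guarantee for every round, as does Theorem 1 of [1]. The convergence bound of [1] depends only on averages over rounds. For averages, the barrier disappears.

**Theorem 3.** *For every fixed $c>4$, one can compute in polynomial time a distribution on at most two coordinate-wise transforms with expected rate at most $\gamma$ and expected noise at most $c\,\mathrm{OPT}(\gamma)$.*

*Proof.* Fix a small $\alpha>0$, a center $a$ and a budget $V$, and put $x_k=g_k-a$. Consider the levels $(1+\alpha)^j\alpha V/d$ for $j\ge0$, up to the first one above $V$. We seek probability distributions $\pi_i$ on the levels, numbers $t_k\in[0,1]$, and measures $0\le\pi_{ki}\le\pi_i$ of total mass $t_k$, such that
$$\sum_kt_k\ge(1-\gamma)n,\qquad \sum_{i,\lambda}\lambda\,\pi_i(\lambda)\le(1+2\alpha)V,\qquad \sum_{i,\lambda}\frac{x_{ki}^2}\lambda\,\pi_{ki}(\lambda)\le t_k.$$
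This is a linear program. If $V\ge\mathrm{OPT}_a(\gamma)$, it is feasible: round each optimal $b_i^2$ up to a level and use point masses.

Let $\beta_i$ be the nonincreasing function on $(0,1)$ whose value at a uniform point has law $\pi_i$. Draw one $u$ uniformly from $(0,1/2)$, and set $b_i^2=2\beta_i(u)$ for all $i$. The expected noise is at most $4(1+2\alpha)V$.

The function $\phi_k(u)=\sum_ix_{ki}^2/\beta_i(u)$ is nondecreasing. Among submeasures of $\pi_i$ with mass $t_k$, the one on the highest levels minimizes the integral of $1/\lambda$. Hence $\int_0^{t_k}\phi_k\le t_k$. If $t_k>0$, this forces $\phi_k(t_k/2)\le2$. So $g_k$ is unclipped whenever $u\le t_k/2$, which has probability $t_k$. The expected rate is at most $\gamma$.

Only polynomially many transforms arise. Minimize the expected noise over their mixtures, subject to the rate constraint. A basic optimal solution uses at most two of them. ∎

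### 6.2 Matrix transforms

Against the matrix optimum, a filtering argument in the style of [20] comes within a logarithmic factor of Theorem 1.

**Theorem 4.** *For every fixed $\alpha>0$ and every $\eta>0$, one can compute in polynomial time a transform with rate at most $(1+\eta)\gamma$ and noise at most $(1+\alpha)(1+1/\eta)\,\mathrm{OPT}^{\rm mat}(\gamma)$. The same holds for coordinate-wise transforms and $\mathrm{OPT}(\gamma)$.*

*Proof.* With $x_k=g_k-a$, solve the semidefinite program
$$\operatorname{tr}B\le V,\qquad t_kx_kx_k^\top\preceq B,\qquad 0\le t_k\le1,\qquad \sum_k(1-t_k)\le\gamma n,$$
taking $B$ diagonal in the coordinate-wise case. Indicators of the unclipped gradients show that it is feasible when $V$ is at least the optimum for $a$. Return $(1+1/\eta)B$. A clipped gradient has $t_k<\eta/(1+\eta)$, that is, $1-t_k>1/(1+\eta)$. There are at most $(1+\eta)\gamma n$ such indices. ∎

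## 7 Conclusion

The moment constraint of AdaCliP can cost a factor of order $d$ in noise. Under the Small-Set Expansion Hypothesis, we found the asymptotically exact limit on recovering this loss efficiently with one transform. The limit concerns worst-case inputs and small slack $\eta$, and we make no claim about accuracy on particular learning tasks. Two questions remain open: the logarithmic gap for the matrix optimum, and the best constant in Theorem 3.

## Appendix A. Proof of Lemma 2

We use one elementary fact twice. If $F$ is a symmetric function of i.i.d. variables $u_1,\dots,u_r$, then
$$\operatorname{Var}\big(\mathbb E[F\mid u_1]\big)\le\operatorname{Var}(F)/r.\tag{5}$$
Indeed, the functions $\mathbb E[F\mid u_i]-\mathbb EF$ have equal norms and are the projections of $F-\mathbb EF$ onto mutually orthogonal subspaces.

Put $q=2K-2$. All implied constants depend only on $K,p,\alpha$, and we may assume $\zeta\le1$.

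**Step 1: one block.** There is $\kappa=\kappa(K)\in(0,1/2)$ with the following property. If $W$ is a symmetric function of i.i.d. variables $u_1,\dots,u_K$ and $|W-1|\le\kappa$, then
$$\mathbb E\Big[\big(\mathbb E[1/W\mid u_1]\big)^{-q}\Big]\le(\mathbb EW)^q.\tag{6}$$

To see this, write $W=(\mathbb EW)(1+w)$. Then $\mathbb Ew=0$ and $|w|=O(\kappa)$. Let $v=\mathbb Ew^2$. We have
$$\mathbb E\Big[\frac1{1+w}\,\Big|\,u_1\Big]=1+Z,\qquad Z=-\mathbb E[w\mid u_1]+R,\qquad R=\mathbb E\Big[\frac{w^2}{1+w}\,\Big|\,u_1\Big].$$
Here $0\le R=O(\kappa^2)$ and $\mathbb ER=(1+O(\kappa))v$, so $\mathbb ER^2=O(\kappa^2v)$. Together with (5), this gives
$$\mathbb EZ\ge(1-O(\kappa))v,\qquad \mathbb EZ^2\le(1/K+O(\kappa))v.$$
Since $|Z|=O(\kappa)$, Taylor's theorem yields
$$\mathbb E(1+Z)^{-q}\le1-qv\Big(1-\frac{q+1}{2K}-O(\kappa)\Big).$$
As $q+1<2K$, the right side is at most 1 for small $\kappa$. This proves (6), and we now fix $\kappa$.

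**Step 2: a martingale.** Average $\beta$ over all permutations of its arguments. This preserves $\mathbb E\beta$. By Jensen's inequality and the symmetry of $P_C$, it does not increase $\mathbb E_{P_C}[1/\beta]$. So we may assume that $\beta$ is symmetric.

Let $u_1,\dots,u_m$ be independent uniform vertices, and let $A_i$ be an independent random neighbor of $u_i$. By regularity, the $A_i$ are also independent and uniform. Split the first $K\ell$ of the $u_i$ into $\ell$ consecutive blocks of size $K$, and let $C_j$ be the first vertex of block $j$. Then $C$ is a uniform core. Given $C$, the tuple $A$ has law $P_C$ up to the order of its entries.

Define
$$M_i=\mathbb E[\beta(A)\mid u_1,\dots,u_i],\qquad X_j=M_{Kj}.$$
These variables lie in $[\alpha,1/\alpha]$, and $X_0=\mathbb E\beta$. By Jensen's inequality,
$$\mathbb E_{P_C}[1/\beta]\ge\mathbb E[1/X_\ell\mid C].\tag{7}$$

**Step 3: expansion makes large increments rare.** Fix $i\le K\ell$ and condition on $u_1,\dots,u_{i-1}$. Averaging $\beta(A)$ over $A_1,\dots,A_{i-1}$ leaves a symmetric function $F$ of the more than $\ell$ variables $A_i,\dots,A_m$. Put $h(x)=\mathbb E[F\mid A_i=x]-M_{i-1}$, and let $\bar h(x)$ be the average of $h$ over the neighbors of $x$. Then $M_i-M_{i-1}=\bar h(u_i)$ and $|h|\le1/\alpha$. By (5),
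$$\mathbb E\bar h^2\le\mathbb Eh^2\le\frac1{\alpha^2\ell}\le\frac\nu{\alpha^2p}.$$

Let $\lambda=\alpha\kappa/K$. The sets $T=\{|\bar h|>\lambda\}$ and $T'=\{|h|>\lambda/2\}$ have measure $O(\nu)$. Split each of them into $O(1)$ pieces with at most $\lfloor\nu N/2\rfloor$ vertices. Any two pieces lie in a common set of measure exactly $\nu$. Since $H$ is a No instance, $H(T,T')=O(\zeta\nu)$.

Every vertex of $T$ sends at least a fraction $\alpha\lambda/2$ of its edges into $T'$. Hence $T$ has measure $O(\zeta\nu)$.

Call block $j$ *bad* if $|X_j/X_{j-1}-1|>\kappa$. A bad block contains an increment of $M$ larger than $\lambda$ in absolute value. So, given any values of the earlier blocks, block $j$ is bad with probability at most some $\delta=O(\zeta\nu)$. Since $\ell\nu\le2$, we have $\ell\delta=O(\zeta)$.

**Step 4: tensorization.** Let $W_j=X_j/X_{j-1}$ if none of the blocks $1,\dots,j$ is bad, and let $W_j=1$ otherwise. Put $X_j'=X_0W_1\cdots W_j$. Then $X'_j\ge\alpha$, and $X'_\ell=X_\ell$ unless some block is bad.

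Given the earlier blocks, $W_j$ is a symmetric function of block $j$ with $|W_j-1|\le\kappa$. Its conditional mean is at most $1+\delta$, because $X_j/X_{j-1}$ is positive and has conditional mean 1.

For a positive function $f$ of $C_j$, write $[f]=(\mathbb E_{C_j}f^{-q})^{-1/q}$. This functional is concave and positively homogeneous. Let $\psi_j$ be the expectation of $1/W_j$ given the earlier blocks and $C_j$. By (6), $[\psi_j]\ge1/(1+\delta)$ for all values of the earlier blocks.

Define $G_j=\mathbb E[1/X'_j\mid C_1,\dots,C_j]$. Since $C_j$ is independent of the earlier blocks, $G_j$ is the average of $\psi_j/X'_{j-1}$ over those blocks, conditioned on $C_1,\dots,C_{j-1}$. Concavity gives
$$[G_j]\ge\mathbb E\Big[\frac{[\psi_j]}{X'_{j-1}}\,\Big|\,C_1,\dots,C_{j-1}\Big]\ge\frac{G_{j-1}}{1+\delta}.$$
Raise this to the power $-q$, take expectations and iterate. We obtain
$$\mathbb EG_\ell^{-q}\le(1+\delta)^{q\ell}(\mathbb E\beta)^q=(1+O(\zeta))(\mathbb E\beta)^q.\tag{8}$$

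Some block is bad with probability $O(\zeta)$. So for all but a fraction $O(\sqrt\zeta)$ of the cores, this probability given $C$ is at most $\sqrt\zeta$. For those cores, (7) gives $\mathbb E_{P_C}[1/\beta]\ge G_\ell-\sqrt\zeta/\alpha$. By (8) and Markov's inequality,
$$\Pr_C\big[\mathbb E_{P_C}[1/\beta]\le y\big]\le(1+O(\zeta))\big((y+\sqrt\zeta/\alpha)\,\mathbb E\beta\big)^q+O(\sqrt\zeta).$$
Since $y\le2$ and $\mathbb E\beta\le1/\alpha$, the right side is $(y\,\mathbb E\beta)^q+O(\sqrt\zeta)$. ∎

## Appendix B. Privacy and squared error

Fix a center $a$ and put $x_k=g_k-a$. For $x\ne0$, the function
$$B\mapsto\|x\|_B^{-2}=\sup\{t\ge0:t\,xx^\top\preceq B\}$$
is concave. This has two consequences.

**A private version of Theorem 4.** Suppose the center $a$ and the budget $V>0$ are public. The function
$$F(B)=\frac1n\sum_k\big(1-\|x_k\|_B^{-2}\big)_+$$
is convex, and replacing one gradient changes it by at most $1/n$. Sample $B$ from $\{B\succeq0:\operatorname{tr}B\le V\}$ with the log-concave density proportional to $e^{-\epsilon nF(B)/2}$. This is the exponential mechanism, so it is $\epsilon$-differentially private [21]. The domain has dimension $D=d(d+1)/2$, or $D=d$ if we restrict it to diagonal matrices.

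Suppose some $B^*$ in the domain has rate at most $\gamma$, so that $F(B^*)\le\gamma$. We bound $\mathbb EF(B)$ by a standard scaling argument (cf. [22]). Let $Z(\lambda)=\int e^{-\lambda(F(B)-F(B^*))}\,dB$. Contracting the domain toward $B^*$ by a factor $r\in(0,1]$ and using convexity gives $Z(\lambda/r)\ge r^DZ(\lambda)$. So $\lambda^DZ(\lambda)$ is nondecreasing, and $-Z'/Z\le D/\lambda$. At $\lambda=\epsilon n/2$, this gives $\mathbb EF(B)\le\gamma+2D/(\epsilon n)$.

As in Theorem 4, the matrix $(1+1/\eta)B$ has rate at most $(1+\eta)F(B)$. Its noise is at most $(1+1/\eta)V$, and its expected rate is at most $(1+\eta)(\gamma+2D/(\epsilon n))$.

**Squared error.** Before passing to the moment constraint, the authors of [1] consider the mean squared error
$$\frac1n\sum_k\mathbb E\|\tilde g_k-g_k\|^2=\frac1n\sum_k\|x_k\|^2\big(1-\|x_k\|_B^{-1}\big)_+^2+\sigma^2\operatorname{tr}B.$$
The square root of a nonnegative concave function is concave, so this expression is convex in $B$. For a fixed center it can therefore be minimized directly, and the hardness in Theorem 1 does not extend to it.
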